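\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Pb}{\mathrm{Pr}}
\newcommand{\Pmax}{\mathrm{Pr}^{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathsf{Av}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\init}{\hat{s}}

\title{Of Guided Paths: Core-Size Bounds for Sampling-Based
Exploration of Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial exploration analyses a Markov decision process (MDP) by sampling paths, guided by the current error bounds, and applying Bellman updates along them. It is known to terminate almost surely. We prove a rate. Suppose that transition probabilities can be read once a state is reached, and that some unknown set of $k$ states is left with probability below $(1-\delta)\varepsilon$ under every strategy. Draw successors in proportion to probability times error bound, and update on the way. Then precision $\varepsilon$ is reached after $O(\frac{k}{\delta}\log\frac{2}{\delta\varepsilon})$ paths in expectation, whatever the size of the MDP and its transition probabilities. Paths can be long, but length $T$ suffices if $T$ rounds of value iteration on the $k$ states certify the exit probability. Among all rules that multiply powers of probability and error bound, only this one needs a number of paths polynomial in $k$ and $\log(1/\varepsilon)$.

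For a single reachability query, far fewer states may be relevant, and the usual rule can then be exponentially slow. We give a modified rule whose expected number of paths is linear in the size of the smallest set that certifies the answer with a given margin $\kappa>0$, and polynomial in $1/\kappa$ and $1/\varepsilon$.
\end{abstract}

\section{Introduction}

Markov decision processes (MDP) describe systems in which choice and chance interact \cite{BK08}. The standard way to analyse them is value iteration, which stores every state and updates all of them repeatedly. Many models are too large for this, although most of their states have almost no influence on the result.

\emph{Partial exploration} tries to avoid these states. It maintains a lower and an upper bound on the value of each state seen so far, samples paths from the initial state, and updates only the states on these paths. In bounded real-time dynamic programming (BRTDP) \cite{MLG05}, a successor is drawn in proportion to its transition probability times the distance between its bounds. We call this the \emph{weighted rule}. BRTDP was adapted to verification in \cite{BCC14}.

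K\v{r}et\'insk\'y and Meggendorfer \cite{KM20} identified the object that such algorithms look for. An \emph{$\varepsilon$-core} is a set of states whose maximal exit probability is below $\varepsilon$. It suffices to answer every reachability query with error $\varepsilon$. They proved that finding a smallest core is NP-hard, proposed to learn cores by guided sampling, and found the weighted rule to be the best of several heuristics in their experiments.

Their analysis leaves the central question open: \emph{if a small core exists, does guided sampling finish quickly?} The termination proof rests on the fact that a fair sampler would eventually visit the entire model. It allows the algorithm to spend an arbitrary amount of time in parts that do not matter. It also does not distinguish good heuristics from bad ones.

We answer the question positively, provided that the small core is slightly more precise than requested. The reason is an accounting identity. The weighted rule distributes the error bound of the initial state over the paths that cause it. A core limits the share of this error that can arise outside it. The remaining share is due to core states that are unexplored or whose bounds are out of date. In expectation, a guided path lowers the \emph{logarithms} of the error bounds inside the core in proportion to that share. The algorithm never needs to know the core.

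Our results are as follows. All bounds on paths and updates are in expectation, and the answers are always correct.
\begin{itemize}
\item If a $(1-\delta)\varepsilon$-core with $k$ states exists, the weighted rule finds an $\varepsilon$-core, or answers a maximal reachability query with precision $\varepsilon$, after at most $\frac{6k}{\delta}\ln\frac{2e}{\delta\varepsilon}$ paths (Theorem~\ref{thm:main}). The MDP must be finitely branching, but may be infinite and may have end components.
\item If $T$ rounds of value iteration on the core certify its exit probability, the number of Bellman updates exceeds the $kT$ updates of these rounds by at most a factor $\frac{6}{\delta}\ln\frac{2e}{\delta\varepsilon}$. For learning cores, no order of plain Bellman updates is more than quadratically better, up to the slack $\delta$ and logarithms (Section~\ref{sec:updates}).
\item We bound the number of paths of the finite-horizon algorithm of \cite{KM20} with dense storage. We also give a variant with sparse storage that competes with cores for twice the horizon.
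\item For single queries, we give a new rule that competes with the smallest certificate of a given positive margin (Theorem~\ref{thm:query}). Every correct method must explore a certificate of margin zero.
\item Changing either exponent in the weighted rule can cost exponentially many paths (Theorem~\ref{thm:unique}). For single queries, the weighted rule itself can be exponentially slower than the new rule (Proposition~\ref{prop:brtdp}).
\end{itemize}

\subsection{Related Work}

For BRTDP in verification \cite{BCC14}, its extension to games \cite{KKKW18}, and core learning \cite{KM20}, we know of no earlier bound in terms of the size of a core. Rates are known for \emph{unguided} real-time dynamic programming \cite{BBS95} with discounting or a finite horizon \cite{SLL06,EMGM19}. These proofs charge sampled Bellman residuals to the total decrease of the value estimates, an idea we reuse. Their bounds are polynomial in the number of all states, the horizon, and $1/\varepsilon$. Instance-dependent bounds for planning with a simulator appear in \cite{GVM16}. They concern the unfolded tree and give statistical guarantees.

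The weighted rule is an approximate zero-variance change of measure, as used in adaptive importance sampling. Exponential convergence of such schemes on Markov chains, without non-determinism, was shown in \cite{KBCP99}.

Finding smallest cores is NP-hard even for Markov chains \cite{ACG22}. For Markov chains with a finite horizon, \cite{CMM22} gives a different sampling algorithm that approximates both size and exit probability within a factor close to two. Showing that a random choice often hits an unknown optimal set goes back at least to Pitt's algorithm for vertex cover \cite{Pit85}. Our result on single queries is modelled on the optimality theory of $A^*$ \cite{DP85}.

Value iteration can need exponentially many updates even on small Markov chains \cite{HM14}; see \cite{CJSS25} for recent progress using additional operations. We do not remove this limitation. In our bounds it affects only the length of the paths.

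\section{Preliminaries}

\begin{defi}
An \emph{MDP} consists of a countable set $S$ of states, an initial state $\init$, pairwise disjoint, finite, non-empty sets $\Av(s)$ of actions, and for each action $a$ a distribution $\Delta(a,\cdot)$ on $S$ with finite support.
\end{defi}

For $f:S\to\mathbb R$ we write $f[a]=\sum_{s'}\Delta(a,s')f(s')$. We put $x_+=\max\{x,0\}$ and $\overline K=S\setminus K$. A state is \emph{absorbing} if all its actions return to it with probability one.

\subsection{Strategies and Cores}

A strategy $\sigma$ chooses actions, possibly at random and depending on the history. It induces a measure $\Pb^\sigma_s$ on the runs from $s$. We write $\Pmax_s$ for the supremum over all strategies and omit $s$ if $s=\init$. The event $\Diamond X$ means that $X$ is visited, and $\Box X$ means that $X$ is never left.

\begin{defi}[\cite{KM20}]
A finite set $K\subseteq S$ is an \emph{$\varepsilon$-core} if $\Pmax[\Diamond\overline K]<\varepsilon$. It is an \emph{$n$-step $\varepsilon$-core} if the maximal probability of leaving it within $n$ steps is below $\varepsilon$.
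\end{defi}

Throughout, $0<\varepsilon,\delta<1$. We fix a set $R$ of absorbing \emph{target} states and put $V=\Pmax[\Diamond R]$. Making the targets absorbing preserves $V$ and all cores. When the task is to learn a core, we take $R=\emptyset$.

\subsection{End Components}

An \emph{end component} is a finite non-empty set $X$ of states, together with at least one action for each of them, such that these actions have all successors in $X$ and make $X$ strongly connected. We use the following fact:
\begin{equation}\label{eq:const}
\text{if $f[a]\le f(s)$ for all $s$ and $a\in\Av(s)$, then $f$ is constant on $X$.}
\end{equation}
Indeed, the minimum of $f$ on $X$ propagates along the actions of $X$.

\subsection{Partial Exploration}

An algorithm initially knows only $\init$. It may \emph{explore} a known state, which reveals whether the state is a target, its actions, and their distributions. We write $C$ for the set of explored states. The algorithm keeps bounds $L,U:S\to[0,1]$, initially $L\equiv0$ and $U\equiv1$.

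End components are treated in the standard way \cite{dA97,BCC14,HM14}. The \emph{class} $[s]$ of $s\in C$ is the largest end component inside $C$ that contains $s$, or $\{s\}$ if there is none. The set $\Out(s)$ consists of those actions of states in $[s]$ that have a successor outside $[s]$.

The procedure $\textsc{Explore}(s)$ adds $s$ to $C$ and recomputes the classes. On each class it replaces $U$ by its minimum and $L$ by its maximum. If a class has no outgoing action, both bounds are set to $1$ if it is a target, and to $0$ otherwise.

\section{The Guiding Idea}

Consider a storage controller with two kinds of fault. The first has probability $10^{-8}$ and is repaired by a short routine. The second has probability $10^{-10}$ and starts a rebuild with an enormous number of states. For precision $10^{-9}$, the routine must be explored and the rebuild may be ignored. Nothing tells the algorithm which is which, and plain simulation needs about $10^8$ runs to see either.

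However, as long as the error bound of the initial state is at least $10^{-9}$, the rebuild accounts for at most a tenth of it. The rest is due to missing work in the small part of the system. We show that the weighted rule turns this observation into progress.

\subsection{Guided Paths}

Algorithm~\ref{alg} guides its paths by the \emph{weight}
\[
W=U-\kappa L,\qquad \kappa\in[0,1].
\]
The choice $\kappa=1$ gives the weighted rule of BRTDP. If $R=\emptyset$, then $L\equiv0$ and we obtain the heuristic \texttt{WEIGHTED} of \cite{KM20}. Other values of $\kappa$ are needed only in Section~\ref{sec:query}.

There are three further parameters. A path ends when its weight falls to a \emph{cut-off} $\gamma\in(0,1)$, or after $T\le\infty$ steps. It also ends at the first unexplored state, which is then explored with probability $q$. We always put
\[
\Lambda=\ln(e/\gamma)\qquad\text{and assume}\qquad 1/\Lambda\le q\le1 .
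\]
The usual choice is $q=1$. A smaller $q$ saves states.

\begin{algorithm}[t]
\caption{\textsc{GuidedExploration}}\label{alg}
\begin{algorithmic}[1]
\Require MDP, precision $\varepsilon$, parameters $\kappa,\gamma,q,T$
\While{$U(\init)-L(\init)\ge\varepsilon$}
  \State $s\gets\init$ \Comment{Start a path}
  \For{$t=0,1,\dots$ while $t<T$}
    \If{$s\notin C$}
      \State call $\textsc{Explore}(s)$ with probability $q$
      \State \textbf{break}
    \EndIf
    \If{$\Out(s)=\emptyset$} \textbf{break} \EndIf
    \State choose any $a\in\Out(s)$ that maximizes $U[a]$
    \State $u\gets\min\{U(s),U[a]\}$; \ $l\gets\max\{L(s),\max_{b\in\Out(s)}L[b]\}$
    \State set $U$ to $u$ and $L$ to $l$ on $[s]$ \Comment{Bellman update}
    \State $B\gets W[a]$
    \If{$B\le\gamma$} \textbf{break} \EndIf
    \State draw $s'$ with probability $\Delta(a,s')W(s')/B$; \ $s\gets s'$
  \EndFor
\EndWhile
\State \Return $C$ and $[L(\init),U(\init)]$
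\end{algorithmic}
\end{algorithm}

Weights never increase. Moreover, if $W$ and $W'$ are the weights before and after an update at $s$ with chosen action $a$, then
\begin{equation}\label{eq:step}
W'(s)\le U[a]-\kappa L[a]=W[a].
\end{equation}

\begin{lem}[Correctness]\label{lem:sound}
At all times and for all $s$,
\[
L(s)\le\Pmax_s[\Diamond R]\le\Pmax_s[\Diamond(R\cup\overline C)]\le U(s).
\]
Thus the returned interval contains $V$, and for $R=\emptyset$ the returned set is an $\varepsilon$-core. Every path is almost surely finite.
\end{lem}

\begin{proof}
\emph{Bounds}: By \eqref{eq:const}, both probabilities are constant on each class. On a class that is not a target, each equals the maximum of its averages over the outgoing actions, or $0$ if there are none \cite{dA97,BCC14}. Hence updates and \textsc{Explore} preserve the inequalities. Enlarging $C$ can only decrease the second probability.

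\emph{Finiteness}: Along an infinite path, $C$ is fixed and $W$ decreases to a limit $W_\infty$. Let $I$ be the union of the classes visited infinitely often. Whenever $a$ is chosen, $s'$ is drawn with probability at least $\Delta(a,s')W_\infty(s')$. So, almost surely, if $a$ is chosen infinitely often, then each successor of $a$ lies in $I$ or has limit weight $0$.

Such an action has $W_\infty[a]\ge\gamma$, so $m=\max_I W_\infty$ is positive. For each class in $I$ of limit weight $m$, fix an action $a$ chosen there infinitely often. By \eqref{eq:step}, $m\le W_\infty[a]$. Thus all successors of $a$ lie in $I$ and have limit weight $m$. These classes are therefore closed under the fixed actions. A bottom strongly connected component of the resulting graph contains at least two classes, because the actions are outgoing. Its union is an end component inside $C$, which contradicts the maximality of classes.
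\end{proof}

\subsection{Measuring Progress}

We compare the algorithm with a set $K$ that it does not know. The following functions describe how much weight may remain once $K$ has been analysed.

\begin{defi}[Benchmark]
A \emph{benchmark} on a finite set $K$ is a sequence of functions $v_t:S\to[0,1]$, indexed by the integers $0\le t\le T$, such that
\begin{itemize}
\item[(B1)] $v_t=1$ outside $K$, $v_t\ge1-\kappa$ on $R$, and $v_T\equiv1$ if $T<\infty$;
\item[(B2)] $v_{t+1}[a]\le v_t(s)$ for all $t<T$, non-absorbing $s$, and $a\in\Av(s)$;
\item[(B3)] each $v_t$ is constant on every end component.
\end{itemize}
\end{defi}

By (B3), the inequality in (B2) also holds for all $a\in\Out(s)$. For $T=\infty$, we may take every $v_t$ to be
\begin{equation}\label{eq:bench}
v(s)=\sup_\sigma\Bigl(\Pb_s^\sigma[\Diamond\overline K]+(1-\kappa)\Pb_s^\sigma[\Diamond R\cap\Box K]\Bigr).
\end{equation}
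Here (B1) is immediate. We have $v[a]\le v(s)$ for all $s$ and $a\in\Av(s)$, since a strategy may start with $a$. This gives (B2), and (B3) follows from \eqref{eq:const}.

Our measure of the remaining work is the \emph{potential}
\[
\Phi=2\sum_{s\in K}\Bigl(\ln\frac{e\,W(s)}{\gamma}\Bigr)_+ +\frac{|K\setminus C|}{q},
\]
where a state of weight zero contributes nothing to the sum. It never increases, and $0\le\Phi\le3|K|\Lambda$.

\begin{lem}[Progress]\label{lem:progress}
Let $(v_t)$ be a benchmark on $K$. Conditioned on the past, a path that starts with $W(\init)=w>0$ decreases $\Phi$ in expectation by at least
\[
1-\frac{v_0(\init)+\gamma}{w}.
\]
\end{lem}

\begin{proof}
For $y>0$, put $\psi(x,y)=(x-y)_+/x$ if $x>0$, and $\psi(0,y)=0$. For $x>0$ and $x',\lambda\ge0$ we have
\begin{equation}\label{eq:psi}
x'\ge(1-\lambda)x\quad\Longrightarrow\quad\psi(x,y)\le\lambda+\psi(x',y).
\end{equation}
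If $x'\ge x$, this holds by monotonicity. Otherwise, divide $(x-y)_+\le(x-x')+(x'-y)_+$ by $x$.

If step $t$ begins in state $s$ with weights $W$, define the \emph{excess}
\[
\varphi_t=\psi\bigl(W(s),\,v_t(s)+\gamma\bigr)\in[0,1].
\]
Put $\varphi_t=0$ once the path has ended. For $t=T$ the formula also gives $0$, by (B1). Let $D_t\ge0$ be the decrease of $\Phi$ in step $t$. We claim that, conditioned on everything before this step,
\begin{equation}\label{eq:claim}
\varphi_t\le\E[D_t+\varphi_{t+1}].
\end{equation}
We may assume $\varphi_t>0$. Then $W(s)>\gamma$ and $v_t(s)<1$, so $s\in K$.

\emph{Unexplored state}: If $s\notin C$, then $\Phi$ drops by at least $1/q$ with probability $q$. Hence $\E[D_t]\ge1\ge\varphi_t$.

\emph{No outgoing action}: Here $W(s)=0$, or $s\in R$ and $W(s)=1-\kappa$. By (B1), both contradict $\varphi_t>0$.

\emph{Update}: Let $W'$ be the new weights and $d=1-W'(s)/W(s)$. The logarithmic term of $s$ exceeds $1$ before the update. Therefore
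\[
D_t\ge2\min\Bigl\{1,\ln\frac{W(s)}{W'(s)}\Bigr\}\ge2d .
\]
Only the weights on $[s]$ change, each by $dW(s)$. With \eqref{eq:step}, this gives
\[
B=W'[a]\ge W[a]-dW(s)\ge W'(s)-dW(s)=(1-2d)W(s).
\]
By \eqref{eq:psi},
\[
\varphi_t\le D_t+\psi\bigl(B,v_t(s)+\gamma\bigr).
\]
If $B\le\gamma$, the last term vanishes. Otherwise, $v_{t+1}[a]\le v_t(s)$ yields
\begin{align*}
\psi\bigl(B,v_t(s)+\gamma\bigr)
&\le\frac1B\Bigl(\sum_{s'}\Delta(a,s')\bigl(W'(s')-v_{t+1}(s')-\gamma\bigr)\Bigr)_+\\
&\le\sum_{s'}\frac{\Delta(a,s')W'(s')}{B}\;\psi\bigl(W'(s'),v_{t+1}(s')+\gamma\bigr).
\end{align*}
The fractions are exactly the sampling probabilities, so the last sum is $\E[\varphi_{t+1}]$. This proves \eqref{eq:claim}.

Summing \eqref{eq:claim} gives $\varphi_0\le\E[\sum_{t<n}D_t]+\E[\varphi_n]$ for all $n$. The last term tends to zero because the path is almost surely finite. Finally, $\varphi_0\ge1-(v_0(\init)+\gamma)/w$.
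\end{proof}

Suppose that every path decreases $\Phi$ by at least $\rho>0$ in conditional expectation, and let $N$ be the number of paths. Summing over the paths gives $\rho\sum_{i\ge1}\Pb[N\ge i]\le3|K|\Lambda$. Each path explores at most one state, and does so with probability at most $q$. Hence
\begin{equation}\label{eq:count}
\E[N]\le\frac{3|K|\Lambda}{\rho}\qquad\text{and}\qquad\E[|C|]\le q\,\E[N].
\end{equation}

\subsection{Competing with the Smallest Core}

\begin{thm}\label{thm:main}
Let the MDP have a $(1-\delta)\varepsilon$-core with $k$ states. Run Algorithm~\ref{alg} with $\kappa=1$, $\gamma=\delta\varepsilon/2$ and $T=\infty$. It almost surely returns an interval of width below $\varepsilon$ that contains $V$, and for $R=\emptyset$ an $\varepsilon$-core. The expected number of paths is at most
\[
\frac{6k}{\delta}\ln\frac{2e}{\delta\varepsilon}.
\]
For $q=1/\Lambda$, the expected number of explored states is at most $6k/\delta$.
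\end{thm}

\begin{proof}
Take the benchmark \eqref{eq:bench} on the core. Then $v(\init)+\gamma\le(1-\delta/2)\varepsilon$, while every path starts with $W(\init)\ge\varepsilon$. By Lemma~\ref{lem:progress}, we may use \eqref{eq:count} with $\rho=\delta/2$. The remaining claims follow from Lemma~\ref{lem:sound}.
\end{proof}

In particular, every finite MDP is solved after $O(|S|\log(2/\varepsilon))$ paths in expectation, including those on which value iteration is exponentially slow.

Let $N^*$ be the bound of the theorem, rounded up. It also bounds the expected number of remaining paths after any history. Markov's inequality therefore gives
\begin{equation}\label{eq:tail}
\Pb[N>2jN^*]\le2^{-j}\qquad(j=1,2,\dots).
\end{equation}

\begin{rem}\label{rem:extra}
Further exploration and further sound tightening of bounds cannot increase $\Phi$. The bound on the number of paths thus survives if each path is prolonged by finitely many steps, followed by a backward pass, or followed by any other solver. One may also use a cut-off $\delta W(\init)/2\ge\gamma$ proportional to the initial error, as in \cite{MLG05}. Using this number in the definition of $\varphi_t$ again gives $\rho=\delta/2$.

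Our proof does require updates \emph{while} the path is sampled, as in \cite{MLG05}. The infinite-horizon algorithm of \cite{KM20} updates only afterwards, and we make no claim about that order on cyclic models.
\end{rem}

Call a method \emph{correct} if it accesses the MDP only by exploring states and never gives a wrong answer. It may be randomized and may use unlimited computation. Such a method cannot do much better than Theorem~\ref{thm:main}.

\begin{prop}\label{prop:lower}
On every MDP, the states explored by a correct method for finding $\varepsilon$-cores form an $\varepsilon$-core. Moreover, for every such method, every $k\ge1$ and every $\delta\le1/2$, there is an MDP with a $(1-\delta)\varepsilon$-core of size $k+2$ on which the method explores at least $k/(4\delta)$ states in expectation.
\end{prop}

\begin{proof}
Consider a terminating execution. Redirect every unexplored state to a fresh absorbing state outside the returned set. The same execution is possible on the modified MDP, where leaving $C$ implies leaving the returned set. Thus $C$ is an $\varepsilon$-core there, and hence also in the original MDP.

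For the second claim, let $D=\lceil1/\delta\rceil-1$, so that $1/(2\delta)\le D<1/\delta$. The initial state has $k$ actions. Each enters one of $D$ private deterministic chains, with probability $\varepsilon/D$ each, and otherwise moves to a sink. All chains end in the sink. For each action, one chain is chosen independently and uniformly to have a single state. The others have $D$ states.

The initial state, the sink and the short chains form a set with exit probability $\varepsilon(1-1/D)<(1-\delta)\varepsilon$. An $\varepsilon$-core must contain an entire chain of each action. For a given action, $j<D$ explorations achieve this with probability at most $j/D$. So each action costs at least $D/2$ explorations on average, and some choice of short chains attains this average.
\end{proof}

\subsection{Other Models}

For $\kappa=1$, the analysis uses the updates only through \eqref{eq:step} and the fact that weights decrease within $[0,1]$. This gives two extensions.

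Consider a turn-based stochastic game whose only end components are absorbing states. At states of the minimizer, take minima over actions in the update and choose $a$ to minimize $L[a]$, as in \cite{KKKW18}. The new bounds are at most $U[a]$ and at least $L[a]$, so \eqref{eq:step} holds. Theorem~\ref{thm:main} follows for cores in the sense of \cite{KM20}, where both players try to leave.

For discounted rewards, model the discount by a transition to a sink and scale so that the initial bounds differ by at most one. The immediate reward cancels in $U-L$, so \eqref{eq:step} and the theorem hold again.

\section{Beyond Counting Paths}\label{sec:updates}

A single path may run through a cycle very often. We now show that the paths need not be longer than the number of rounds that value iteration would take on the core.

\subsection{Competing with Value Iteration}

A \emph{plain update} of $u:S\to[0,1]$ at $s$ sets $u(s)$ to $0$ if $s$ is absorbing, and to $\max_{a\in\Av(s)}u[a]$ otherwise. For a finite set $K$, let $u_0\equiv1$ and obtain $u_{i+1}$ from $u_i$ by updating all states of $K$ simultaneously. This is value iteration from above for the probability of leaving $K$. The sequence $(u_i)$ is non-increasing, and computing $u_T$ takes $|K|T$ updates.

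\begin{thm}\label{thm:updates}
Suppose that $u_T(\init)\le(1-\delta)\varepsilon$ for some set $K$ of $k$ states and some finite $T$. With $\kappa=1$, $\gamma=\delta\varepsilon/2$ and length bound $T$, all conclusions of Theorem~\ref{thm:main} hold, and the expected number of updates is at most
\[
Z=6kT\Lambda/\delta .
\]
If $T$ is unknown, a fixed schedule of length bounds needs $O(Z\log Z)$ updates in expectation.
\end{thm}

\begin{proof}
Put $v_t=u_{T-t}$. Conditions (B1) and (B2) hold by definition. An end component is either a single absorbing state or contains none. In the second case, all $u_i$ equal $1$ on it, by induction. This gives (B3). As before, \eqref{eq:count} applies with $\rho=\delta/2$, and each path performs at most $T$ updates.

For unknown $T$, we use a restart schedule in the style of \cite{LSZ93}. Phase $j=0,1,\dots$ samples $2^{j-i}$ paths with length bound $2^i$, for each $i=0,\dots,j$. It costs at most $(j+1)2^j$ updates. Let $T'\in[T,2T)$ be a power of two. The hypothesis also holds for $T'$, and paths with other length bounds do not increase $\Phi$. Let $j_0$ be least with $2^{j_0}\ge2T'N^*$. By \eqref{eq:tail}, the algorithm survives phase $j_0+l$ with probability at most $2^{-2^l}$. The expected cost is thus $O(j_02^{j_0})=O(Z\log Z)$.
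\end{proof}

The same comparison applies to every order of updates, even one chosen with full knowledge of the MDP.

\begin{cor}
Let $R=\emptyset$. Suppose that some sequence of $M$ plain updates, starting from $u\equiv1$, achieves $u(\init)\le(1-\delta)\varepsilon$. Then the schedule above finds an $\varepsilon$-core with an expected number of updates in
\[
O\Bigl(\frac{M^2\Lambda}{\delta}\log\frac{2M\Lambda}{\delta}\Bigr).
\]
\end{cor}

\begin{proof}
Let $K$ be the set of updated states, so $|K|\le M$. Updates are monotone and $u_{i+1}\le u_i$. By induction, $u\ge u_i$ after the first $i$ updates. Apply Theorem~\ref{thm:updates} with $T=M$.
\end{proof}

\subsection{Finite-Horizon Cores}

The algorithm \textsc{LearnFiniteCore} of \cite{KM20}, with dense storage, keeps a bound $U(s,r)$ for each state and number $r\le n$ of remaining steps. Initially $U(s,0)=0$ and all other bounds are $1$. While $U(\init,n)\ge\varepsilon$, it samples a path of length $n$ and then updates it backwards. Our analysis applies to this algorithm without modification.

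\begin{cor}
If an $n$-step $(1-\delta)\varepsilon$-core with $k$ states exists, then \textsc{LearnFiniteCore} with dense storage and the weighted rule samples at most $\frac{4kn}{\delta}\ln\frac{2e}{\delta\varepsilon}$ paths in expectation.
\end{cor}

\begin{proof}
Consider the acyclic MDP of reachable pairs $(s,r)$, with all pairs $(s,0)$ merged into a sink. Regard all of them as explored. Let $K$ consist of the sink and the pairs whose state lies in the core. For $\gamma=\delta\varepsilon/2$ we have $\Phi\le2kn\Lambda$, and \eqref{eq:bench} gives $\rho=\delta/2$.

An update at $(s,r)$ does not influence the rest of the path, which depends only on bounds with fewer remaining steps. So postponing the updates leaves the law of the path unchanged. Performing them backwards gives bounds that are no larger. Continuing past the cut-off is covered by Remark~\ref{rem:extra}.
\end{proof}

Storing $n$ bounds per state is expensive. It is observed in \cite{KM20} that keeping only some of them can prevent convergence. One remedy is to replace the step counter by a short random clock, a device known as Erlangization; see, e.g., \cite{Car98}.

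\begin{cor}
Let $J=\lceil24\ln\frac{4}{\delta\varepsilon}\rceil$ and $n\ge J$. If a $2n$-step $(1-\delta)\varepsilon$-core with $k$ states exists, then an $n$-step $\varepsilon$-core can be found with $O(knJ^2/\delta)$ updates and $O(kJ/\delta)$ stored bounds, both in expectation.
\end{cor}

\begin{proof}
Take the product with a clock that starts at $J$ and in each step decreases independently with probability $2J/(3n)$. When it reaches zero, the run moves to a sink. Let $\eta=\delta\varepsilon/4$. By Chernoff bounds, the clock expires within $n$ steps with probability at most $e^{-J/18}\le\eta$. It survives $2n$ steps with probability at most $e^{-J/24}\le\eta$.

Let $K$ consist of the sink and the $kJ$ pairs over the given core. Strategies of the product are randomized strategies of the original MDP. Hence
\[
u_{2n+1}(\init,J)\le(1-\delta)\varepsilon+\eta\le(1-\delta/2)(\varepsilon-\eta).
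\]
Apply Theorem~\ref{thm:updates} with precision $\varepsilon-\eta$, slack $\delta/2$ and $q=1/\Lambda$. This finds an $(\varepsilon-\eta)$-core of the product at the stated cost. A run that leaves its projection to $S$ within $n$ steps either leaves this core or exhausts the clock. So the projection is an $n$-step $\varepsilon$-core.
\end{proof}

\section{Beyond Cores}\label{sec:query}

A core serves all queries at once. A single query may need far fewer states, since an action that is provably bad need not be explored further \cite{KM20}. The following notion lets a strategy leave the set to the extent that it has fallen short of the optimum.

\begin{defi}[Certificate]
A finite set $K$ is an \emph{$\eta$-certificate with margin $\kappa$} if every strategy $\sigma$ satisfies
\[
\Pb^\sigma[\Diamond\overline K]\le(1-\kappa)\bigl(V-\Pb^\sigma[\Diamond R\cap\Box K]\bigr)+\eta .
\]
\end{defi}

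Every $\eta$-core is an $\eta$-certificate with any margin. Margin zero says that counting each exit as a success overestimates $V$ by at most $\eta$. A margin $0<\kappa<1$ says that the estimate stays within $\eta/(1-\kappa)$ even if an exit is counted as $1/(1-\kappa)$ successes.

\begin{prop}
Every correct method that returns an interval of width at most $\eta$ around $V$ explores an $\eta$-certificate with margin zero. However, no correct method explores a number of states polynomial in the size of the smallest such certificate, even for $\eta=1/2$.
\end{prop}

\begin{proof}
Turn every unexplored state into a target. The same execution remains possible, and the value becomes
\[
\sup_\sigma\bigl(\Pb^\sigma[\Diamond\overline C]+\Pb^\sigma[\Diamond R\cap\Box C]\bigr).
\]
Both this number and $V$ lie in the returned interval, which proves the first claim.

For the second, take a binary tree of depth $h$ with deterministic actions and absorbing leaves, one of which is a target chosen uniformly at random. Then $V=1$, and the branch to the target is a $0$-certificate with margin zero. A correct method must find the target, which takes at least $2^{h-1}$ explorations on average.
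\end{proof}

This is the obstacle that ties pose for $A^*$ \cite{DP85}. Any positive margin removes it, if the lower bound enters the weight with the matching factor.

\begin{thm}\label{thm:query}
Let $0<\kappa\le1$, and suppose that a $(\kappa\varepsilon/2)$-certificate with margin $\kappa$ and $k$ states exists. Run Algorithm~\ref{alg} with weight $U-\kappa L$, $\gamma=\kappa\varepsilon/4$ and $T=\infty$. It almost surely returns an interval of width below $\varepsilon$ that contains $V$. The expected number of paths is at most
\[
12k\Bigl(1+\frac{(1-\kappa)V}{\kappa\varepsilon}\Bigr)\ln\frac{4e}{\kappa\varepsilon}.
\]
\end{thm}

\begin{proof}
By the definition of a certificate, the benchmark \eqref{eq:bench} satisfies
\[
v(\init)+\gamma\le(1-\kappa)V+\tfrac34\kappa\varepsilon .
\]
On the other hand, every path starts with
\[
W(\init)=(1-\kappa)U(\init)+\kappa\bigl(U(\init)-L(\init)\bigr)\ge(1-\kappa)V+\kappa\varepsilon .
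\]
By Lemma~\ref{lem:progress}, we may use \eqref{eq:count} with $\rho=\frac14\kappa\varepsilon/\bigl((1-\kappa)V+\kappa\varepsilon\bigr)$.
\end{proof}

Apart from the logarithm, only the \emph{relative} precision $\varepsilon/V$ enters this bound. A rare target is thus no obstacle in itself.

\begin{rem}
No margin is needed to prove a safety bound $V<\theta$. By the argument above, every correct method must explore a set $C$ with $\Pmax[\Diamond(R\cup\overline C)]<\theta$. Suppose that some set of $k$ states achieves $(1-\delta)\theta$. Run Algorithm~\ref{alg} with $\kappa=0$, $\gamma=\delta\theta/2$ and $T=\infty$ until $U(\init)<\theta$. Lemma~\ref{lem:progress} gives $\rho=\delta/2$, so $6k\Lambda/\delta$ paths suffice in expectation.
\end{rem}

\section{Comparison of Heuristics}

The three action-based heuristics evaluated in \cite{KM20} draw a successor in proportion to
\[
\Delta(a,s')^\alpha\,U(s')^\beta .
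\]
They are \texttt{PROB} with $(\alpha,\beta)=(1,0)$, \texttt{DIFFERENCE} with $(0,1)$, and \texttt{WEIGHTED} with $(1,1)$. We show that the last pair is the only one that admits a guarantee like Theorem~\ref{thm:main}.

\subsection{Models}

All models in this section have depth $O(h)$ and are acyclic, apart from absorbing states. They contain an absorbing non-target sink $\bot$ and a \emph{decoy}. The decoy is a binary tree of depth $h$ with deterministic actions, whose leaves lead to $\bot$.

A path visits at most one leaf. We consider only the first $2^h-1$ paths, during which Lemma~\ref{lem:sound} forces $U=1$ and $L=0$ at the root of the decoy. In each model, termination requires an event that has conditional probability $2^{-\Omega(h)}$ on each of these paths. This implies that $2^{\Omega(h)}$ paths are needed in expectation. The proofs also apply if paths continue through unexplored states, exploring them, and if bounds are soundly tightened between paths.

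\subsection{Results}

\begin{thm}\label{thm:unique}
Fix $\alpha,\beta\ge0$ with $(\alpha,\beta)\ne(1,1)$. For all large $h$, there are an $\varepsilon\ge2^{-h}$ and an MDP with an $(\varepsilon/2)$-core of size $O(h^2)$ on which Algorithm~\ref{alg}, with $R=\emptyset$ and the rule $(\alpha,\beta)$, samples $2^{\Omega(h)}$ paths in expectation.
\end{thm}

\begin{proof}
\emph{Case $\alpha\ne1$}: Let $\varepsilon=1/2$ and $p=2^\alpha/(2^\alpha+1)$, so $p\ne2/3$. The MDP tosses a coin with bias $2/3$ exactly $h$ times and records the numbers of tosses and heads. A final state is \emph{typical} if its fraction of heads is strictly closer to $2/3$ than to $p$. Typical states lead to $\bot$, and the other final states lead to the decoy. By Hoeffding's inequality, the $O(h^2)$ states outside the decoy form a $1/4$-core.

Until a typical state is visited, an unexplored state can be reached with probability one from every counting state. All their bounds therefore equal $1$, and the algorithm cannot stop. The rule then tosses a coin with bias $p$, and reaches a typical state with probability $2^{-\Omega(h)}$.

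\emph{Case $\alpha=1$, $\beta<1$}: Let $\varepsilon=2^{-h}$. The initial state moves to $x$ with probability $\varepsilon$ and otherwise to $y$. The state $x$ leads to $\bot$. The state $y$ enters the decoy with probability $\varepsilon/4$ and otherwise moves to $\bot$. The four states outside the decoy form an $(\varepsilon/2)$-core.

Every $\varepsilon$-core contains $x$. Since $U(y)\ge\varepsilon/4$, a path visits $x$ with probability at most
\[
\frac{\varepsilon}{(1-\varepsilon)(\varepsilon/4)^\beta}\le8\varepsilon^{1-\beta}.
\]

\emph{Case $\alpha=1$, $\beta>1$}: Let $\varepsilon=2^{-h}$. The initial state enters the decoy with probability $\varepsilon/4$ and otherwise moves to $y$. The state $y$ has two actions. Action $i$ leads to $x_i$ with probability $2\varepsilon$ and otherwise to $\bot$. Both $x_i$ lead to $\bot$. The five states outside the decoy form an $(\varepsilon/2)$-core, and every $\varepsilon$-core contains $x_1$ and $x_2$.

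While $\bot$ is unexplored, a path visits some $x_i$ with probability at most $2\varepsilon$. Afterwards, the first path that performs an update at $y$ establishes $U(y)\le2\varepsilon$ and visits at most one $x_i$. Each later path visits $y$ with probability at most $(2\varepsilon)^\beta/(\varepsilon/4)=2^{-\Omega(h)}$. Termination requires a visit to some $x_i$ by a path other than this one exceptional path.
\end{proof}

On the same models, the weighted rule needs $O(h^2)$ paths by Theorem~\ref{thm:main}. Finally, we show that the change of weight in Theorem~\ref{thm:query} cannot be omitted.

\begin{prop}\label{prop:brtdp}
For all large $h$, there is an MDP with a $0$-certificate of margin $1/(4h)$ and size $O(h)$ such that, for $\varepsilon=1/(8h)$, Algorithm~\ref{alg} with weight $U-L$ samples $2^{\Omega(h)}$ paths in expectation. With weight $U-L/(4h)$ and the parameters of Theorem~\ref{thm:query}, it samples $O(h^3\log h)$.
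\end{prop}

\begin{proof}
Let $\eta=1/h$, and let $\top$ be the only target. To \emph{stop with $p$} means to move to $\top$ with probability $p$ and otherwise to $\bot$.

The initial state moves to $\top$ or to $s_0$, with probability $1/2$ each. In $s_0$, one may stop with $1-\eta/4$ or move to $s_1$. In $s_i$, for $1\le i\le h$, one may stop with $1-\eta$ or \emph{continue}. Continuing enters the decoy with probability $\eta/2$ and otherwise leads to $s_{i+1}$. In $s_{h+1}$, one chooses between two states $x_1$ and $x_2$, which lead to $\bot$. Stopping in $s_0$ is optimal, so $V=1-\eta/8$.

\emph{Certificate}: Let $K$ be the set of states outside the decoy and $\kappa=\eta/4$. From $s_1$, a strategy leaves $K$ with some probability $z\le1/2$ and reaches $\top$ with probability at most $(1-z)(1-\eta)$. Its payoff in \eqref{eq:bench} is thus at most
\[
\kappa z+(1-\kappa)\bigl(1-\eta(1-z)\bigr)\le\frac\kappa2+(1-\kappa)\Bigl(1-\frac\eta2\Bigr)\le(1-\kappa)\Bigl(1-\frac\eta4\Bigr).
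\]
Hence $v(\init)=(1-\kappa)V$, so $K$ is a $0$-certificate with margin $\kappa$. Theorem~\ref{thm:query} gives the upper bound.

\emph{Lower bound}: While some $x_i$ is unexplored, $U(\init)=1$ and the algorithm cannot stop. With probability $1/2$, the target is explored before $s_0$. Condition on this event. The first path that reaches some $x_i$ has updated $s_1,\dots,s_h$. From then on, $U-L\le\eta$ at these states. A later path moves from $s_i$ to $s_{i+1}$, for $1\le i<h$, with probability at most $\eta/(\eta+\eta/2)=2/3$. It therefore reaches the other $x_i$ with probability at most $(2/3)^{h-1}$.
\end{proof}

\section{Conclusion}

Guided sampling finishes after a number of paths that is linear in the size of the smallest slightly more precise core, and logarithmic in the precision. If value iteration on that core certifies its exit probability, guided sampling needs nearly as few updates, without being told the core. Within the family of power rules, only the weighted rule has such a guarantee, in agreement with the experiments of \cite{KM20}. For single queries, scaling down the lower bound in the weight extends the guarantee to certificates with a positive margin.

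Several questions remain. We do not know whether the quadratic gap to the best order of updates can be closed by an efficient scheduler. It would be useful to remove the factor $V/\varepsilon$ from Theorem~\ref{thm:query}, and to treat games with arbitrary end components. We have not evaluated the new weight experimentally.

\end{document}
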